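\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\bfseries Privacy Requires Depth: Sharp Rates for Deep M-Regression
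via Clipped Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the depth of a ReLU network governs the accuracy of private
gradient training in nonparametric Huber and quantile regression. Let the target
be $\beta$-H\"older on $[0,1]^d$ with $\beta\le(d-1)/2$, let $n$ be the sample
size, and let $\mu$ be the Gaussian differential privacy (GDP) budget. On a wide
fully connected network with $L$ hidden layers and Gaussian initialization, the
best worst-case excess risk of clipped stochastic gradient Langevin dynamics
(SGLD) is
\[
n^{-2\beta/(2\beta+d)}+\bigl(n\mu\sqrt L\bigr)^{-2\beta/(\beta+d+1/2)},
\]
up to a logarithmic factor. The formula holds up to a critical depth, at which it
equals the minimax rate over all $\mu$-GDP estimators. The upper bound uses
polynomial width and running time, and assumes nothing about the optimization
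error or the trajectory. The lower bound covers every estimator computed from the
trajectory. For one hidden layer it extends to every width, every
data-independent initialization and every update rule based on clipped noisy
gradients, provided the weights have polynomial size. Privacy thus produces a
depth separation on a function class for which one hidden layer is otherwise
optimal.
\end{abstract}

\section{Introduction}

For estimating a H\"older function of moderate smoothness, the depth of a neural
network appears to be irrelevant. Networks with one hidden ReLU layer attain the
minimax rate when $\beta<(d+3)/2$ \citep{yang2024}, and the tangent kernels of
ReLU networks have the same eigenvalue decay at every fixed depth
\citep{bietti2021}. The classical depth separations concern special targets that
shallow networks cannot represent efficiently \citep{eldan2016,telgarsky2016}.
Private training adds a constraint of another kind. The learner sees the data
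only through clipped gradients corrupted by isotropic noise \citep{abadi2016}, so
the architecture also determines what is measured. This leads to a basic
question: which networks can be trained privately at the optimal statistical
rate?

Our starting point is the work of \citet{ge2026} on deep $M$-regression with
clipped stochastic gradient Langevin dynamics \citep[SGLD;][]{welling2011}. They
prove a privacy guarantee, and they obtain the rate $n^{-2\beta/(2\beta+d)}$ up
to logarithms under two conditions: a negligible optimization gap, and a
polylogarithmic bound on a cumulative gradient quantity. As they point out, these
conditions are not derived from the privacy calibration. Their analysis therefore
leaves open what risk the algorithm achieves at a given privacy level, and
whether another private method could do better.

The benchmark for all private methods is the rate
$n^{-2\beta/(2\beta+d)}+(n\mu)^{-2\beta/(\beta+d)}$; see \citet{barber2014} and
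\citet{cai2023} for versions in density estimation and regression.
\citet{lee2025} obtain optimal private kernel rates by random projection. For
noisy gradient methods, dimension-free guarantees are available for convex losses
\citep{li2022}, and privacy can be asymptotically free for random features
\citep{bombari2024}. \citet{xu2026} bound the test loss of privately trained
two-layer networks in terms of a feature-to-noise ratio. Without privacy,
\citet{zhou2026} prove minimax kernel rates for gradient descent on smooth deep
networks. To our knowledge, no earlier work identifies the nonparametric rate of
private gradient training as a function of depth, or shows that shallow networks
must miss the private minimax exponent.

We address both problems for the Huber and quantile losses.
\begin{itemize}
\item First, we bound the excess risk of clipped SGLD, optimization error
included, for a fully connected network with independent Gaussian initial weights
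and all layers trained (Theorem~\ref{thm:upper}). Depth $L$ acts as a
multiplication of the privacy budget by $\sqrt L$. At a critical depth $L_*$ the
private minimax rate is attained up to a logarithm.
\item Second, we prove a matching lower bound at each depth $L\le L_*$ for wide
networks (Theorem~\ref{thm:deep}). It holds for all initialization scales, output
scales, step-size schedules and clipping thresholds. Under strong privacy,
polynomial depth is therefore necessary for these networks.
\item Last, for one hidden layer we remove the restrictions on width,
initialization and update rule (Theorem~\ref{thm:shallow}). The loss in the
exponent cannot be repaired by feature learning, momentum, adaptive step sizes or
post-processing.
\end{itemize}

Section~\ref{sec:method} describes the model and the algorithms.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:con} discusses
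their limitations. All proofs are in the Supplementary Material that follows.

\section{Deep M-Regression with Clipped SGLD}\label{sec:method}

\subsection{The M-estimation Problem}

We observe independent copies $Z_1,\dots,Z_n$ of $Z=(X,Y)\in[0,1]^d\times\bR$.
The loss is $\ell(y,t)=\varrho(y-t)$, where $\varrho$ is the Huber function with
threshold one or the check function at a fixed quantile level. In both cases
$\varrho$ is convex and $1$-Lipschitz. Define
\[
\mR_x(t)=\bE\{\ell(Y,t)-\ell(Y,0)\mid X=x\},\qquad R(f)=\bE\,\mR_X(f(X)),
\]
and $R_n(f)=n^{-1}\sum_i\{\ell(Y_i,f(X_i))-\ell(Y_i,0)\}$. The target $f^*(x)$
minimizes $\mR_x$, and the excess risk is $\mE(f)=R(f)-R(f^*)$. The H\"older ball
$\mathcal H^\beta([0,1]^d,B)$ consists of the functions whose derivatives up to
order $\lceil\beta\rceil-1$ are bounded by $B$, those of top order being
$(\beta-\lceil\beta\rceil+1)$-H\"older with constant $B$.

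\begin{assumption}\label{ass}
The density of $X$ is at least $c_0$ on $[0,1]^d$, and
$f^*\in\mathcal H^\beta([0,1]^d,B)$. For every $x$, the function $\mR_x$ has a
$C_0$-Lipschitz derivative and
\[
\mR_x(f^*(x)+t)-\mR_x(f^*(x))\ge c_0\min(t^2,|t|),\qquad t\in\bR .
\]
\end{assumption}

Let $\mP$ be the class of laws satisfying Assumption~\ref{ass}. We fix $C_0\ge1$
and take $c_0>0$ below a threshold that depends only on the loss. For quantile
regression, the conditions on $\mR_x$ hold with suitable constants if the
conditional density of $Y$ is bounded above, and bounded below near $f^*(x)$. No
moments of $Y$ are required.

\subsection{Networks and Dynamics}

For $v\in\bR^{d+1}$ and $\sigma(t)=\max(t,0)$, the network of depth $L$ and width
$m$ is
\[
y_0=v,\qquad z_l=W_ly_{l-1},\qquad y_l=\sqrt{2/m}\,\sigma(z_l),\qquad
F_w(v)=z_{L+1},
\]
with $z_1,\dots,z_L\in\bR^m$, $z_{L+1}\in\bR$ and
$w=(W_1,\dots,W_{L+1})\in\bR^p$. We use the convention $\sigma'(0)=0$. Put
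$\tilde x=(x,1)/\sqrt{d+1}$, draw $w_0\sim\mN(0,\sigma_0^2I_p)$, and for an output
scale $\alpha>0$ let
\begin{equation}\label{eq:net}
f_w(x)=\alpha\{F_w(\tilde x)-F_{w_0}(\tilde x)\}.
\end{equation}
The initial output is subtracted as in \citet{chizat2019}.

Write $\clip_\tau(g)=g/\max(1,\|g\|/\tau)$ and, for $z=(x,y)$,
$\bar g(w,z)=\clip_\tau\{\nabla_w\ell(y,f_w(x))\}$, with a fixed choice of
subgradient of the loss. At step $k$, a subset $\mathcal B_k\subset[n]$ of size
$b$ is drawn uniformly and kept secret. Clipped SGLD is the recursion
\begin{equation}\label{eq:sgld}
w_{k+1}=w_k-\eta_kg_k+\sqrt{2\eta_k/\gamma}\,\xi_{k+1},\qquad
g_k=\frac1b\sum_{i\in\mathcal B_k}\bar g(w_k,Z_i),\qquad 0\le k<K,
\end{equation}
where the $\xi_k$ are independent $\mN(0,I_p)$ vectors. This is Algorithm~1 of
\citet{ge2026}.

\subsection{The Privacy Budget}

Some of our lower bounds apply to a larger family of algorithms.

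\begin{definition}\label{def:method}
A \emph{noisy gradient method} releases $g_k-\varsigma_k\xi_{k+1}$ at steps
$k=0,\dots,K-1$, with deterministic $\varsigma_k>0$. Each $w_k$ may be any
function of the earlier releases and of data-independent randomness. The
\emph{transcript} consists of this randomness and all releases. With
$\mu_k=2\tau/(b\varsigma_k)$, the method \emph{has budget $\mu$} if
\[
\max_k\mu_k\le1\qquad\text{and}\qquad (b/n)^2\sum_k\mu_k^2\le\mu^2 .
\]
\end{definition}

The family includes DP-SGD and its momentum and Adam variants. For SGLD,
$\varsigma_k^2=2/(\gamma\eta_k)$, the transcript is the trajectory, and the second
condition reads
\begin{equation}\label{eq:budget}
2\tau^2\gamma\sum_k\eta_k\le n^2\mu^2 .
\end{equation}
A mechanism is $\mu$-GDP if telling apart two data sets that differ in one record
is at least as hard as testing $\mN(0,1)$ against $\mN(\mu,1)$. For $b=n$, a
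method with budget $\mu$ is $\mu$-GDP at every sample size, by the composition
theorem of \citet{dong2022}. For $b=o(n)$, equality in \eqref{eq:budget} is the
asymptotic GDP calibration in Corollary~3 of \citet{ge2026}.

\section{Theoretical Results}\label{sec:theory}

Throughout, $n\ge3$ and $1/n\le\mu\le1$. Constants $c,C$, and those hidden in
$\lesssim$ and $\asymp$, depend only on $d,\beta,B,c_0,C_0$ and the loss. We write
$[f]_B$ for the truncation of $f$ to $[-B,B]$. Define
\begin{gather*}
\fr_*=n^{-\frac{2\beta}{2\beta+d}}+(n\mu)^{-\frac{2\beta}{\beta+d}},\qquad
\fr_L=n^{-\frac{2\beta}{2\beta+d}}+(n\mu\sqrt L)^{-\frac{2\beta}{\beta+d+1/2}},\\
L_*=\Bigl\lfloor\min\bigl\{n^{\frac1{2\beta+d}},\,
(n\mu)^{\frac1{\beta+d}}\bigr\}\Bigr\rfloor .
\end{gather*}

\subsection{Excess Risk Bound}

For $1\le L\le L_*$ we use the tuning
\begin{equation}\label{eq:tuning}
\begin{gathered}
h=\max\bigl\{n^{-\frac1{2\beta+d}},\,(n\mu\sqrt L)^{-\frac1{\beta+d+1/2}}\bigr\},
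\qquad T=\frac{h^{-d-1}}{L},\qquad K=\lceil n^2T\rceil,\\
\eta_k=\eta=\frac TK,\qquad \tau=2,\qquad \gamma=\frac{n^2\mu^2}{8T},\qquad
\alpha=\frac{\sigma_0^{-L}}{\sqrt{L+1}} .
\end{gathered}
\end{equation}
Then $h^{2\beta}\asymp\fr_L$, $Lh\le1$ and $1\le T\le h^{-d-1}\le n^2$. Since
$\mu_k=n\mu/(b\sqrt K)\le1$, SGLD has budget $\mu$ for every batch size.

\begin{theorem}[Risk of clipped SGLD]\label{thm:upper}
Let $\beta\le(d-1)/2$ and $1\le L\le L_*$. There is a constant $C_1$ such that,
if $m\ge n^{C_1}$ and $\sigma_0\ge m^{C_1}$, then for every $b\in[n]$ the
algorithm \eqref{eq:net}--\eqref{eq:sgld} with tuning \eqref{eq:tuning} satisfies
\[
\sup_{\mP}\bE\,\mE\Bigl(\frac1{K+1}\sum_{k=0}^K[f_{w_k}]_B\Bigr)\lesssim\fr_L\log n,
\qquad
\sup_{\mP}\bE\,\mE\bigl([f_{w_K}]_B\bigr)\lesssim\fr_L\log^3n .
\]
The same bounds hold for all $\beta\le(d+1)/2$ if the constants are allowed to
depend on $L$.
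\end{theorem}

The theorem has no hypothesis on the trajectory, and the number of parameters
does not enter the bound, although each of them receives noise. The network is
much larger than that of \citet{ge2026}, so the theorem replaces their conditions
rather than verifying them.

Depth enters through the normalized tangent kernel. Lemma~\ref{lem:eig} shows
that its eigenvalue at even frequency $s$ is at least a constant multiple of
$Ls^{1-d}/(L+s)^2$, uniformly in $L$ and $s$. For $s\to\infty$ at fixed $L$ this
agrees with \citet{bietti2021}. Resolving the scale $h$ therefore takes time
$T=h^{-d-1}/L$. A deeper network finishes sooner, and by \eqref{eq:budget} it can
run at a lower temperature.

\subsection{Lower Bounds for Private Training}

We first record the benchmark. It is of known form
\citep{stone1982,barber2014,cai2023}, and we include the proof for our class.

\begin{proposition}\label{prop:minimax}
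For every $\beta>0$, every $\mu$-GDP estimator satisfies
$\sup_\mP\bE\,\mE(\hat f)\gtrsim\fr_*$.
\end{proposition}

Gradient methods face a further obstruction. To resolve the scale $h$, the
transcript must react when a record is moved by a distance $h$. If the gradient
changes little under such a move, the noise protects the record's position more
strongly than privacy demands. We quantify this by
\[
\Delta_w(x,x')=\frac{\|\nabla_wf_w(x)-\nabla_wf_w(x')\|^2}
{\max\{\|\nabla_wf_w(x)\|^2,\|\nabla_wf_w(x')\|^2\}}\in[0,4],\qquad
\Omega_h(w)=\int_{Q_h}\Delta_w(x,x+he_1)\,dx,
\]
where $Q_h=[0,1-h]\times[0,1]^{d-1}$ and $0/0=0$.

\begin{proposition}[Gradient roughness limits resolution]\label{prop:rough}
Let $\beta>0$. Consider a noisy gradient method with budget $\mu$ on any model
$f_w$, such that each $\|f_{w_k}\|_\infty$ is bounded in probability uniformly
over data sets. Let $h\in(0,1/2]$ and $\omega>0$, and suppose that
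$\bE\,\Omega_h(w_k)\le\omega$ for every $k$ and every data set. There is a
constant $c_1>0$ such that, if $n\mu h^{\beta+d}\sqrt\omega\le c_1$, then every
estimator computed from the transcript satisfies
$\sup_\mP\bE\,\mE(\hat f)\gtrsim h^{2\beta}$.
\end{proposition}

At Gaussian weights of any scale, a wide network has $\Omega_h\lesssim Lh$. The
path-KL bound that \citet{ge2026} use to control generalization carries this
estimate along the whole private trajectory.

\begin{theorem}[Lower bound at depth $L$]\label{thm:deep}
Let $\beta>0$ and $1\le L\le n$. There is a constant $C_2$ such that the following
holds for $m\ge n^{C_2}$. Run \eqref{eq:sgld} on the network \eqref{eq:net}, with
or without subtraction of the initial output, using any
$\alpha,\sigma_0,\gamma,\tau,b,K$ and $(\eta_k)$ with budget $\mu$. Then every
estimator computed from $(w_0,\dots,w_K)$ satisfies
$\sup_\mP\bE\,\mE(\hat f)\gtrsim\fr_L$.
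\end{theorem}

With one hidden layer, $\Omega_h(w)$ can be bounded at every $w$. Consider
\begin{equation}\label{eq:shallow}
f_w(x)=\alpha\Bigl\{a_0+\sum_{j=1}^ma_j\sigma\bigl(\ip{u_j}{(x,1)}\bigr)\Bigr\}+f_0(x),
\qquad w=(a_0,(a_j,u_j)_{j\le m}),
\end{equation}
where $\alpha>0$ and $f_0$ is any bounded, possibly random, data-independent
offset.

\begin{theorem}[Lower bound for one hidden layer]\label{thm:shallow}
Let $\beta>0$ and let $m$ be arbitrary. Consider any noisy gradient method with
budget $\mu$ on \eqref{eq:shallow}, such that $\bE\log(e+\|w_k\|)\le\Lambda$ for
every $k$ and every data set. Then every estimator computed from the transcript
satisfies
\[
\sup_\mP\bE\,\mE(\hat f)\gtrsim
n^{-\frac{2\beta}{2\beta+d}}+(n\mu\sqrt\Lambda)^{-\frac{2\beta}{\beta+d+1/2}} .
\]
\end{theorem}

Weights of polynomial size give $\Lambda=O(\log n)$. For SGLD this holds whenever
$m$, $\bE\|w_0\|$, $\tau\sum_k\eta_k$ and $\gamma^{-1}\sum_k\eta_k$ are polynomial
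in $n$. The proof involves no linearization, and the hidden units may move
arbitrarily within this range.

\subsection{The Trade-off Between Depth, Privacy and Risk}

We have $\fr_{L_*}\asymp L_*^{-2\beta}\asymp\fr_*$. The preceding results
therefore combine as follows.

\begin{corollary}[Sharp rate]\label{cor}
Let $\beta\le(d-1)/2$, $1\le L\le L_*$ and $m\ge n^{\max(C_1,C_2)}$. Then
\[
\fr_L\lesssim\inf\,\sup_\mP\bE\,\mE(\hat f)\lesssim\fr_L\log n,
\]
where the infimum is over tunings of \eqref{eq:net}--\eqref{eq:sgld} with budget
$\mu$ and over estimators computed from the trajectory. For $L=L_*$ and $b=n$,
the algorithm of Theorem~\ref{thm:upper} is $\mu$-GDP, and its averaged predictor
is minimax among all $\mu$-GDP estimators up to a factor $\log n$.
\end{corollary}

\begin{remark}[Size of the separation]
If $\mu\le n^{-\beta/(2\beta+d)}$, then $L_*\asymp(n\mu)^{1/(\beta+d)}$ and
\[
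\fr_L/\fr_*\asymp(L_*/L)^{\beta/(\beta+d+1/2)} .
\]
Thus, when $n\mu$ grows polynomially, wide networks of logarithmic depth lose a
polynomial factor. For Lipschitz targets in dimension three, the privacy term is
$(n\mu)^{-4/9}$ at bounded depth and $(n\mu)^{-1/2}$ at depth $(n\mu)^{1/4}$. For
$\beta<1/2$, one hidden layer is polynomially suboptimal even at constant $\mu$.
For $1/2\le\beta\le(d+1)/2$ and constant $\mu$, any fixed depth attains the
non-private rate up to a logarithm.
\end{remark}

\begin{remark}[The hard distributions]
The lower bounds use a uniform design and responses that contain distant
outliers, which the Huber and quantile losses are designed to tolerate. These
laws belong to $\mP$, so Theorem~\ref{thm:upper} covers them. The outliers need
only lie beyond the range of the network outputs. If the iterates stay uniformly
bounded, bounded responses suffice.
\end{remark}

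\section{Conclusion}\label{sec:con}

Under clipping and isotropic noise, the attainable rate depends on how quickly
the network's gradient decorrelates across inputs. This decorrelation grows with
depth, and it is usually regarded as an obstacle to training
\citep{balduzzi2017}. In private regression it is needed: one hidden layer cannot
supply enough of it, while a standard network of depth $L_*$ supplies enough for
the minimax rate.

The results have several limits. The upper bound is proved in the lazy regime,
with large polynomial width and tuning that depends on $\beta$. It reaches $L_*$
only for $\beta\le(d-1)/2$, although the lower bounds hold for all $\beta$.
Theorems~\ref{thm:deep} and~\ref{thm:shallow} concern the composition budget of
Definition~\ref{def:method}, and do not account for any gain from hiding the
iterates. We do not treat the least-squares loss. Finally, for $L\ge2$,
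Theorem~\ref{thm:deep} needs large width and Gaussian initialization. Whether a
narrow network of bounded depth can learn sufficiently localized gradients from a
Gaussian start remains open.

\appendix
\bigskip
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{The Tangent Kernel at Growing Depth}

Let $\kappa(t)=\{\sqrt{1-t^2}+(\pi-\arccos t)t\}/\pi$, so that
$\kappa'(t)=1/2+\arcsin(t)/\pi$. The function $\kappa$ is nonnegative and
increasing on $[-1,1]$, with $\kappa(0)=1/\pi$, $\kappa(1)=1$ and nonnegative
Taylor coefficients. Let $\kappa_j$ be its $j$-fold iterate, put
$A_j=\kappa'\circ\kappa_j$, and define
\[
\Theta_L(t)=\frac1{L+1}\sum_{l=0}^L\kappa_l(t)\prod_{j=l}^{L-1}A_j(t),\qquad
\Theta(v,v')=\|v\|\|v'\|\,\Theta_L\Bigl(\frac{\ip v{v'}}{\|v\|\|v'\|}\Bigr).
\]

\begin{lemma}[{\citealp[Theorem~3.1]{arora2019}}]\label{lem:arora}
Let $W\sim\mN(0,I_p)$, $\|v\|,\|v'\|\le1$ and $\epsilon,\delta\in(0,1/2)$. If
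$m\ge CL^6\epsilon^{-4}\log(L/\delta)$, then with probability at least $1-\delta$,
\[
\bigl|(L+1)^{-1}\ip{\nabla F_W(v)}{\nabla F_W(v')}-\Theta(v,v')\bigr|\le\epsilon .
\]
\end{lemma}

We only use that the required width is polynomial in $L$, $1/\epsilon$ and
$\log(1/\delta)$. The decay of the angles in the next lemma is well known
\citep{hayou2019}. We also need uniform control of their derivatives.

\begin{lemma}\label{lem:angle}
Let $\theta_j=\arccos\kappa_j(\cos\theta)$. Uniformly in $j\ge0$ and
$\theta\in(0,\pi/2]$,
\[
\theta_j\le\theta,\qquad \theta_j\asymp\frac\theta{1+j\theta},\qquad
\frac{d\theta_j}{d\theta}\asymp\frac1{(1+j\theta)^2}.
\]
Moreover, for $x,x'\in[0,1]^d$,
\begin{equation}\label{eq:holder}
\Theta(\tilde x,\tilde x)+\Theta(\tilde x',\tilde x')-2\Theta(\tilde x,\tilde x')
\lesssim L\|x-x'\| .
\end{equation}
\end{lemma}

\begin{proof}
We have $\theta_{j+1}=\Phi(\theta_j)$, where
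$\cos\Phi(\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$. Hence
$0<\Phi(\theta)<\theta$, and
$\sin^2(\Phi/2)=(\theta^2/4)\{1-2\theta/(3\pi)+O(\theta^2)\}$ with an analytic
factor in braces. So $\Phi$ is analytic on $[0,\pi/2]$, with $\Phi'>0$ and
$\Phi(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. It follows that
$1/\Phi(\theta)-1/\theta$ lies between two positive constants, which gives the
order of $\theta_j$. The same expansion shows that
$\Phi'(\theta)\theta^2/\Phi(\theta)^2=\exp\{O(\theta^2)\}$, since the linear terms
cancel. As $\sum_i\theta_i^2\le C$, the chain rule gives
$d\theta_j/d\theta\asymp(\theta_j/\theta)^2$.

Since $A_j(\cos\theta)=1-\theta_j/\pi$, we have
$1-\Theta_L(\cos\theta)\le\theta^2/2+L\theta/\pi$. The left side of
\eqref{eq:holder} equals
$(\|\tilde x\|-\|\tilde x'\|)^2+2\|\tilde x\|\|\tilde x'\|\{1-\Theta_L(\cos\theta)\}$,
where the angle $\theta$ between $\tilde x$ and $\tilde x'$ is at most
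$\min(\pi/2,C\|x-x'\|)$.
\end{proof}

Equip $\bS^d$ with the uniform probability measure. Let $\lambda_s$ be the
eigenvalue of the integral operator with kernel $\Theta$ on spherical harmonics
of degree $s$.

\begin{lemma}\label{lem:eig}
For all $L\ge1$ and all even $s\ge2$, $\lambda_s\gtrsim Ls^{1-d}/(L+s)^2$. Also
$\lambda_0\ge\lambda_2$.
\end{lemma}

\begin{proof}
Put $B_0(t)=t\arcsin(t)/\pi$ and $B_j(t)=\{A_j(t)+A_j(-t)\}/2$ for $j\ge1$. Write
$B_j(t)=\sum_\nu b_{j\nu}t^\nu$ and $\Theta_L(t)=\sum_\nu p_\nu t^\nu$. All
coefficients are nonnegative, and $b_{j\nu}=0$ for odd $\nu$.

\emph{Step 1: comparison of coefficients.} If $L=1$, then $p_\nu\ge b_{0\nu}/2$.
Let $L\ge2$. By Lemma~\ref{lem:angle}, $A_i(0)\ge\max(1/2,1-C/i)$, so
$\prod_{L/4\le i<L}A_i(0)\ge c$. Also $\kappa_l(0)\ge1/\pi$ for $l\ge1$. In the
expansion of $\Theta_L$, keep the terms in which one factor $A_j$ with $j\ge L/2$
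supplies $t^\nu$ and all other factors supply their constant terms. For each such
$j$ there are at least $L/4$ indices $l\in[j/2,j]$. Hence
\begin{equation}\label{eq:coef}
p_\nu\gtrsim\sum_{L/2\le j<L}b_{j\nu},\qquad \nu\ge1 .
\end{equation}

\emph{Step 2: mass at degrees of order $s^2$.} Let $t=\cos\theta\in[1/2,1)$. For
$j\ge1$ we have $A_j=A_{j-1}\circ\kappa$. Since $A_{j-1}'$ is increasing on
$[0,1)$ and $\kappa'(-t)\le\kappa'(t)/2$, we get $0\le A_j'(-t)\le A_j'(t)/2$.
Lemma~\ref{lem:angle} then gives $B_j'(t)\asymp\theta^{-1}(1+j\theta)^{-2}$, which
also holds for $j=0$. Taking $t=e^{-1/y^2}$, we obtain
\[
H(y):=\sum_\nu\nu b_{j\nu}e^{-\nu/y^2}\asymp\frac{y^3}{(j+y)^2},\qquad y\ge2,
\]
uniformly in $j$. Let $y=Ds$ with $D\ge1$. The terms of $H(y)$ with $\nu<s^2$ sum
to at most $eH(s)\le CD^{-1}H(y)$. Those with $\nu>Dy^2$ sum to at most
$e^{-3D/4}H(2y)\le Ce^{-3D/4}H(y)$. For a large constant $D$, the remaining terms
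carry half of $H(y)$, and so
\begin{equation}\label{eq:mass}
\sum_{s^2\le\nu\le D^3s^2}b_{j\nu}\gtrsim\frac s{(j+s)^2}.
\end{equation}

\emph{Step 3: eigenvalues.} By the Funk--Hecke formula \citep{azevedo2014}, the
kernel $\ip v{v'}^\nu$ has eigenvalue
\[
\lambda_s(\nu)=\frac{\Gamma(\frac{d+1}2)\,\nu!}
{2^\nu\,\Gamma(\frac{\nu-s}2+1)\,\Gamma(\frac{\nu+s+d+1}2)}
\]
when $\nu-s$ is even and nonnegative, and zero otherwise. For even $\nu\ge2$ we
have $\lambda_0(\nu)\asymp\nu^{-d/2}$ and
$\lambda_{i+2}(\nu)/\lambda_i(\nu)=(\nu-i)/(\nu+i+d+1)$ for even $i\le\nu$. This
gives $\lambda_0\ge\lambda_2$. If $\nu\ge s^2$, each of the first $s/2$ ratios is
at least $(1+C/s)^{-1}$, so $\lambda_s(\nu)\gtrsim\nu^{-d/2}$. Now insert Step~1
and \eqref{eq:mass} in $\lambda_s=\sum_\nu p_\nu\lambda_s(\nu)$.
\end{proof}

\begin{lemma}\label{lem:approx}
In either case of Theorem~\ref{thm:upper}, there is $\varphi\in L^2(\bS^d)$ with
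$\|\varphi\|_2\lesssim n^2$,
\[
\sup_{x\in[0,1]^d}\Bigl|\int\Theta(\tilde x,v)\varphi(v)\,dv-f^*(x)\Bigr|\lesssim h^\beta,
\qquad
\iint\Theta(v,v')\varphi(v)\varphi(v')\,dv\,dv'\lesssim Th^{2\beta}\log n .
\]
\end{lemma}

\begin{proof}
Extend $f^*$ to a function on $\bR^d$ supported in $[-1,2]^d$, with
$\beta$-H\"older norm at most $C$ \citep[Chapter~VI]{stein1970}. Set
$G(\tilde x/\|\tilde x\|)=f^*(x)/\|\tilde x\|$ on the open upper hemisphere and
extend $G$ evenly. Then $G$ is $\beta$-H\"older on $\bS^d$. By Jackson's theorem
on the sphere \citep{ragozin1971}, there are polynomials $G_i$ of degree at most
$2^i$ with $\|G-G_i\|_\infty\lesssim2^{-i\beta}$. Taking even parts, we may assume
that they are even.

Choose $N\ge1$ with $2^N\asymp1/h$. Let $Y_s$ be the harmonic components of $G_N$,
and put $\varphi=\sum_{s\text{ even}}Y_s/\lambda_s$. Then
$\int\Theta(\tilde x,v)\varphi(v)\,dv=\|\tilde x\|G_N(\tilde x/\|\tilde x\|)$,
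which gives the approximation bound. Lemma~\ref{lem:eig} and $Lh\le1$ give
$\|\varphi\|_2\lesssim h^{-d-1}\le n^2$. For $1\le i\le N$ we have
$\sum_{s>2^{i-1}}\|Y_s\|_2^2\le\|G_N-G_{i-1}\|_2^2\lesssim2^{-2i\beta}$. The double
integral therefore equals
\[
\sum_{s\text{ even}}\frac{\|Y_s\|_2^2}{\lambda_s}
\lesssim\sum_{i=0}^N2^{i(d-1-2\beta)}\frac{(L+2^i)^2}{L}.
\]
If $2\beta\le d-1$, each term is $\lesssim h^{2\beta-d-1}/L=Th^{2\beta}$, because
$L+2^i\lesssim1/h$. If $2\beta\le d+1$, each term is $\lesssim L^2Th^{2\beta}$,
because $L+2^i\le2L\,2^i$.
\end{proof}

Let $W=w_0/\sigma_0$ and $\phi(v)=\clip_2\{\nabla F_W(v)/\sqrt{L+1}\}$. We
abbreviate $\phi(\tilde x)$ to $\phi(x)$. For $\alpha$ as in \eqref{eq:tuning},
homogeneity gives $\nabla f_w(x)=(\nabla F)_{w/\sigma_0}(\tilde x)/\sqrt{L+1}$. The
next lemma is a quantitative form of lazy training \citep{chizat2019}.

\begin{lemma}\label{lem:lazy}
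Let $\epsilon\in(0,1/4)$, $r\ge1$, $m\ge(L/\epsilon)^C$ and $\sigma_0\ge Cm^7r^2$.
\begin{itemize}
\item[(i)] For $\|v\|,\|v'\|\le1$, we have
$\bE|\ip{\phi(v)}{\phi(v')}-\Theta(v,v')|^2\lesssim\epsilon^2$.
\item[(ii)] For each $x$, with probability at least $1-\epsilon$, every $w$ with
$\|w-w_0\|\le r$ satisfies
\[
\|\nabla f_w(x)\|\le2,\qquad\|\nabla f_w(x)-\phi(x)\|\le\epsilon/r,\qquad
|f_w(x)-\ip{w-w_0}{\phi(x)}|\le\epsilon .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (i), apply Lemma~\ref{lem:arora} with $\delta=\epsilon^2$ to the pairs
$(v,v)$, $(v',v')$ and $(v,v')$. When all three bounds hold, the clipping in $\phi$
is inactive. Otherwise the error is at most $5$.

For (ii), evaluate the network at the weights $W$ and the input $\tilde x$. Let
$D_l=\sqrt{2/m}\,\mathrm{diag}(1\{z_l>0\})$ and
$M_{l,j}=W_lD_{l-1}\cdots W_{j+1}D_j$, with $M_{j,j}=I$. For a vector $e$
determined by the first $l-1$ layers, the sign symmetry of the rows of $W_l$ gives
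$\bE\|D_lW_le\|^2\le\bE\|e\|^2$. As $\|D_j\|_F^2\le2$, we get
$\bE\|M_{l,j}\|_F^2\le2m$. The ratio $\|y_l\|^2/\|\tilde x\|^2$ is distributed as a
product of $l$ independent variables with mean one and variance $5/m$. Given
$y_{l-1}$, each coordinate of $z_l$ is $\mN(0,\|y_{l-1}\|^2)$. By Markov's and
Chebyshev's inequalities and a union bound, with probability at least $1-CL^2/m$,
\[
\|M_{l,j}\|\le m^2,\qquad \tfrac12\le\|y_l\|^2/\|\tilde x\|^2\le2,\qquad
\min_i|z_{l,i}|\ge m^{-2}\qquad\text{for all }j\le l .
\]
Perturb $W$ by $E=(E_l)$ with $\|E\|\le r/\sigma_0$, at first keeping the $D_l$
fixed, and mark perturbed quantities by primes. Then
\[
z_l'-z_l=\sum_{j\le l}M_{l,j}E_jy_{j-1}',\qquad
M_{l,j}'-M_{l,j}=\sum_{j<i\le l}M_{l,i}E_iD_{i-1}M_{i-1,j}' .
\]
Induction on $l$ gives $\|z_l'-z_l\|\lesssim Lm^2r/\sigma_0$ and
$\|M_{l,j}'-M_{l,j}\|\lesssim Lm^4r/\sigma_0$. The first bound is below $m^{-2}$.
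Hence no activation changes, and the primed quantities are those of the actual
perturbed network.

The gradient with respect to $W_l$ is $M_{L+1,l}^\top y_{l-1}^\top$. So the full
gradient changes by at most $CL^2m^4r/\sigma_0\le\epsilon/r$. By
Lemma~\ref{lem:arora}, $\|\nabla f_{w_0}(x)\|^2\le1+\epsilon$ with probability at
least $1-\epsilon^2$, and then $\phi(x)=\nabla f_{w_0}(x)$. This proves the first
two bounds. The third follows by integration along the segment from $w_0$ to $w$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Truncated predictors have excess risk at most $2B$, so we may assume that $n$ is
large. We run one auxiliary step to define $w_{K+1}$. Put $\epsilon=n^{-6}$. Since
$\bE\|w_k-w_0\|\le2T+\sqrt{2pT/\gamma}$ for $k\le K$, there is $r\le m^C$ such that
$\bP(\|w_k-w_0\|>r)\le\epsilon$ for each such $k$. For large $C_1$,
Lemma~\ref{lem:lazy} applies with these $\epsilon$ and $r$. Norms of functions of
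$x$ refer to the law of $X$.

\medskip\noindent\emph{Step 1: a comparator that follows the noise.}
Partition $[0,1]^d$ into $J=\lceil1/h\rceil^d$ equal cubes $I_j$, with
probabilities $\pi_j\ge c_0/J$. Let $\bar\phi$ equal, on each $I_j$, the mean of
$\phi(X)$ given $X\in I_j$ and $w_0$. Comparing $X$ with an independent copy in the
same cube, and using \eqref{eq:holder} and Lemma~\ref{lem:lazy}(i), we get
$\omega:=\bE\|\phi(X)-\bar\phi(X)\|^2\lesssim Lh$. Thus
$J+T\omega\lesssim h^{-d}$, and \eqref{eq:tuning} yields
\begin{equation}\label{eq:balance}
(J+T\omega)(n^{-1}+\gamma^{-1})+\eta\lesssim h^{2\beta}.
\end{equation}
Let $\Pi$ be the orthogonal projection onto the span of the $J$ values of
$\bar\phi$. Then $\bE\|(I-\Pi)\phi(X)\|^2\le\omega$. A splitting into leading and
residual gradient directions also underlies \citet{li2022}. With $\varphi$ from
Lemma~\ref{lem:approx}, define
\begin{gather*}
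u=\int\phi(v)\varphi(v)\,dv,\qquad
v_k=\sqrt{2\eta/\gamma}\,(I-\Pi)\sum_{l=1}^k\xi_l,\qquad
\delta_k=w_k-w_0-u-v_k,\\
f_k^\circ=\ip{u+v_k}\phi,\qquad
\tilde f_k=\ip{w_k-w_0}\phi=f_k^\circ+\ip{\delta_k}\phi,\qquad
e_k=\bE\,\mE(\tilde f_k).
\end{gather*}
The function $f_k^\circ$ is independent of the data. Lemmas~\ref{lem:approx}
and~\ref{lem:lazy}(i) give $\bE\|u\|^2\lesssim Th^{2\beta}\log n+\epsilon n^4$ and
$\bE\|\ip u\phi-f^*\|_2^2\lesssim h^{2\beta}+\epsilon^2n^4$. Also
$\bE\|\ip{v_k}\phi\|_2^2\le2T\omega/\gamma$ and $\mE(f)\le C_0\|f-f^*\|_2^2/2$.
Hence, for $k\le K$,
\begin{equation}\label{eq:comp}
\bE\|\delta_0\|^2\lesssim Th^{2\beta}\log n,\qquad
\bE\,\mE(f_k^\circ)\lesssim h^{2\beta}.
\end{equation}

\medskip\noindent\emph{Step 2: a uniform deviation bound.}
Let $a=C\sqrt{J\log n/n}$ with $C$ large. Then $a^2\lesssim h^{2\beta}\log n$ and
$a\log n\to0$. Define
\[
S_k=\sup_{\delta\in\bR^p}\Bigl\{\bigl|(R-R_n)(f_k^\circ+\ip\delta\phi)
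-(R-R_n)(f_k^\circ)\bigr|-a\|\ip\delta\phi\|_1-\|\delta\|^2/T\Bigr\}.
\]
We claim that $\bE S_k\lesssim h^{2\beta}$. Condition on $w_0$ and $v_k$. Bound
$S_k$ by the sum of the two one-sided suprema, both of which are nonnegative. We
symmetrize and apply the contraction inequality, which remains valid with an
additive offset inside the supremum \citep{meir2003}. With independent random
signs $\chi_i$, this gives
\[
\bE S_k\le2\,\bE\sup_\delta\Bigl\{\frac2n\sum_i\chi_i\ip\delta{\phi(X_i)}
-a\|\ip\delta\phi\|_1-\|\delta\|^2/T\Bigr\}.
\]
Write $\phi=(\phi-\bar\phi)+\bar\phi$ and give each part half of the quadratic
penalty. The first part contributes at most
$2T\|n^{-1}\sum_i\chi_i(\phi-\bar\phi)(X_i)\|^2$, whose mean is $2T\omega/n$. For
the second part, put $V_j=\sum_i\chi_i1\{X_i\in I_j\}$. Then
\[
\frac2n\sum_i\chi_i\ip\delta{\bar\phi(X_i)}
=\sum_j\frac{2V_j}{n\pi_j}\int_{I_j}\ip\delta\phi\,dP_X
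\le\max_j\frac{2|V_j|}{n\pi_j}\,\|\ip\delta\phi\|_1 .
\]
By Bernstein's inequality, the maximum is at most $a$ with probability at least
$1-n^{-3}$. On the complement, the contribution is at most
$4\|\delta\|-\|\delta\|^2/(2T)\le8T$. The claim follows from \eqref{eq:balance}
and $T\le n^2$.

Let $\vartheta\in[1/\log n,1/2]$. As $a\le\vartheta c_0$, we have
$a|t|\le\vartheta c_0\min(t^2,|t|)+a^2/(4\vartheta c_0)$. Therefore
$a\|f-f^*\|_1\le\vartheta\mE(f)+Ca^2/\vartheta$ for every $f$. For any $\delta'$,
put $f'=f_k^\circ+\ip{\delta'}\phi$. Applying the definition of $S_k$ at $\delta_k$
and at $\delta'$ gives
\begin{equation}\label{eq:dev}
\begin{split}
R_n(\tilde f_k)-R_n(f')\ge{}&(1-\vartheta)\mE(\tilde f_k)-(1+\vartheta)\mE(f')
-\frac{\|\delta_k\|^2+\|\delta'\|^2}T\\
&-\mE(f_k^\circ)-2S_k-Ca^2/\vartheta .
\end{split}
\end{equation}

\medskip\noindent\emph{Step 3: one iteration.}
The recursion \eqref{eq:sgld} becomes
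$\delta_{k+1}=\delta_k-\eta g_k+\sqrt{2\eta/\gamma}\,\Pi\xi_{k+1}$. Since
$\|u\|\lesssim n^2$, this gives the crude bound $\bE\|\delta_k\|^2\lesssim n^4$.
Let $\delta'=0$, or $\delta'=\delta_j$ for some $j\le k$. Averaging over
$\mathcal B_k$ and $\xi_{k+1}$,
\[
\bE\|\delta_{k+1}-\delta'\|^2\le\bE\|\delta_k-\delta'\|^2
-\frac{2\eta}n\sum_i\bE\ip{\bar g(w_k,Z_i)}{\delta_k-\delta'}
+4\eta^2+\frac{2\eta J}\gamma .
\]
For each $i$, with probability at least $1-2\epsilon$, the conclusions of
Lemma~\ref{lem:lazy}(ii) hold at $(w_k,X_i)$. Then the gradient is not clipped,
and since the loss is convex and $1$-Lipschitz,
\[
\ell(Y_i,\tilde f_k(X_i))-\ell(Y_i,f'(X_i))-\ip{\bar g(w_k,Z_i)}{\delta_k-\delta'}
\le2\epsilon+\epsilon\|\delta_k-\delta'\| .
\]
The left side never exceeds $4\|\delta_k-\delta'\|$. By the Cauchy--Schwarz
inequality, its mean is at most $C\sqrt\epsilon\,n^2=C/n$. Together with
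\eqref{eq:balance}--\eqref{eq:dev}, this yields
\begin{equation}\label{eq:step}
\begin{split}
(1-\vartheta)e_k\le{}&(1+\vartheta)\bE\,\mE(f')
+\frac{\bE\|\delta_k-\delta'\|^2-\bE\|\delta_{k+1}-\delta'\|^2}{2\eta}\\
&+\frac{\bE\|\delta_k\|^2+\bE\|\delta'\|^2}T+\frac{Ch^{2\beta}\log n}\vartheta .
\end{split}
\end{equation}

\medskip\noindent\emph{Step 4: the average.}
Take $\delta'=0$ and $\vartheta=1/2$. By \eqref{eq:comp} and \eqref{eq:step},
\[
\bE\|\delta_{k+1}\|^2+\eta e_k\le(1+2/K)\bE\|\delta_k\|^2+C\eta h^{2\beta}\log n .
\]
Divide by $(1+2/K)^{k+1}$, sum over $k$ and use \eqref{eq:comp} again. We obtain
\begin{equation}\label{eq:avg}
\frac1T\max_{k\le K}\bE\|\delta_k\|^2+\frac1{K+1}\sum_{k=0}^Ke_k
\lesssim h^{2\beta}\log n .
\end{equation}

\medskip\noindent\emph{Step 5: the terminal iterate.}
We adapt the suffix argument of \citet{shamir2013}. Take $\delta'=\delta_j$ and
$\vartheta=1/\log n$. Then $f'=\tilde f_j+\ip{v_k-v_j}\phi$, and the second term is
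centered given the history up to time $j$. Since $\mR_x'$ is Lipschitz,
$\bE\,\mE(f')\le e_j+C_0T\omega/\gamma$.

Let $\bar e_j$ be the mean of $e_j,\dots,e_K$. Summing \eqref{eq:step} over
$k=j,\dots,K$ and using \eqref{eq:avg} gives
$(1-\vartheta)\bar e_j\le(1+\vartheta)e_j+D$, where $D=Ch^{2\beta}\log^2n$. Hence
$e_j\ge(1-2\vartheta)\bar e_j-D$. Since
$(K-j)\bar e_{j+1}=(K-j+1)\bar e_j-e_j$,
\[
\bar e_{j+1}\le\Bigl(1+\frac{2\vartheta}{K-j}\Bigr)\bar e_j+\frac D{K-j},
\qquad 0\le j<K .
\]
As $\log K\lesssim\log n$, iteration gives
$e_K=\bar e_K\lesssim\bar e_0+D\log n\lesssim h^{2\beta}\log^3n$.

\medskip\noindent\emph{Step 6: return to the network.}
Each $\mR_x$ is convex with minimizer in $[-B,B]$, so truncation does not increase
$\mE$. Lemma~\ref{lem:lazy}(ii), applied at an independent test point, gives
$\bE\,\mE([f_{w_k}]_B)\le e_k+(1+4B)\epsilon$. The two assertions now follow from
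\eqref{eq:avg} with Jensen's inequality, and from Step~5. \qed

\section{Proofs of the Lower Bounds}

\subsection{The Effect of One Record}

Consider a noisy gradient method with budget $\mu\le1$, and put $q=b/n$. Fix all
records except one. Let $\bP_z$ be the law of the transcript when the remaining
record is $z$.

\begin{lemma}\label{lem:tv}
For all records $z_0,z,z'$,
\[
\TV(\bP_z,\bP_{z'})^2\lesssim\sum_k\frac{q^2\mu_k^2}{\tau^2}\,
\bE_{z_0}\|\bar g(w_k,z)-\bar g(w_k,z')\|^2 .
\]
\end{lemma}

The expectation is taken under a third record $z_0$. This will allow us to
integrate over $z$ and $z'$ along one trajectory.

\begin{proof}
Say that the record has index $1$. If $b<n$, generate $\mathcal B_k$ as follows.
Draw a uniform $b$-subset of $\{2,\dots,n\}$ and a uniform element $i_k$ of it.
With probability $q$, replace $i_k$ by $1$. Add the subset and $i_k$, but not the
outcome of the replacement, to the transcript. This can only increase total
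variation. If $b=n$, use the subset $\{2,\dots,n\}$ and read
$\bar g(w_k,Z_{i_k})$ as zero.

Subtract from the $k$th release the contribution of the revealed subset, and
divide by $\varsigma_k$. Conditionally on everything revealed before it, the result
has density
\[
p_a(\xi)=1-q+q\,e^{\ip a\xi-\|a\|^2/2},\qquad
a=a_k(z)=\frac{\bar g(w_k,z)-\bar g(w_k,Z_{i_k})}{b\varsigma_k},
\]
with respect to $\mN(0,I_p)$. Note that $\|a\|\le\mu_k\le1$.

Let $a_0,a,a'$ correspond to $z_0,z,z'$. Put $U=\exp(1+\|\xi^\parallel\|)$, where
$\xi^\parallel$ is the projection of $\xi$ on their span. Each Gaussian moment of
$U$ is bounded by a constant. For $\mathsf a,\mathsf a'$ in the convex hull of the
three vectors, $U^{-1}\le p_{\mathsf a}\le U$, and differentiation along a segment
gives $|p_{\mathsf a}-p_{\mathsf a'}|\le qU^2\|\mathsf a-\mathsf a'\|$. Consequently
\begin{equation}\label{eq:chi}
\KL(p_{\mathsf a}\|p_{\mathsf a'})\le\chi^2(p_{\mathsf a}\|p_{\mathsf a'})
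\lesssim q^2\|\mathsf a-\mathsf a'\|^2 .
\end{equation}
Moreover, $l_k=\log(p_a/p_{a'})$ satisfies $|l_k|\le qU^3\|a-a'\|$. So its
conditional second moment under $\bP_{z_0}$ is $\lesssim q^2\|a-a'\|^2$. Its
conditional mean is $\int(p_{a_0}-p_a)l_k\,d\mN+\KL(p_a\|p_{a'})$, which is
$\lesssim q^2\mu_k\|a-a'\|$ in absolute value.

Split $\sum_kl_k$ into a martingale and a predictable part, and apply the
Cauchy--Schwarz inequality to the latter. Since $\sum_kq^2\mu_k^2\le1$,
\[
\bE_{z_0}\Bigl(\sum_kl_k\Bigr)^2\lesssim\sum_kq^2\,\bE_{z_0}\|a_k(z)-a_k(z')\|^2 .
\]
Let $\mathcal L_z=d\bP_z/d\bP_{z_0}$. By \eqref{eq:chi},
$\bE_{z_0}\mathcal L_z^2\le\prod_k(1+Cq^2\mu_k^2)\le C$, and likewise for $z'$.
Finally,
\[
|\mathcal L_z-\mathcal L_{z'}|\le(\mathcal L_z+\mathcal L_{z'})\,
|\log\mathcal L_z-\log\mathcal L_{z'}|
=(\mathcal L_z+\mathcal L_{z'})\Bigl|\sum_kl_k\Bigr| .
\]
The Cauchy--Schwarz inequality and $1/(b\varsigma_k)=\mu_k/(2\tau)$ complete the
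proof.
\end{proof}

\subsection{A Family of Hard Distributions}

Let $\varrho_+$ and $-\varrho_-$ be the slopes of $\varrho$ on $[1,\infty)$ and
$(-\infty,-1]$, and put $\bar\varrho=\varrho_++\varrho_-$. Fix an interval
$I\supset[-3,3]$ at whose two endpoints $\varrho$ takes the same value. For large
$M$, let $U_0,U_+,U_-$ be the uniform laws on $I$, $[M,M+1]$ and $[-M-1,-M]$.

Given $h\in(0,1/2]$, let $x_j$ be the lower corners of
$J=\lfloor1/(2h)\rfloor^d$ non-overlapping cubes of side $2h$ in $[0,1]^d$. Fix a
nonzero smooth $\psi$ with values in $[0,1]$ and support in $(0,1)^d$, and put
$\psi_j(x)=\psi((x-x_j)/h)$. For $\zeta\in[-1,1]^J$ and a small constant $c_2$,
define
\[
s_\zeta(x)=c_2h^\beta\sum_j\zeta_j\{\psi_j(x)-\psi_j(x-he_1)\}.
\]
Under $P_\zeta$, the covariate is uniform, and the law of $Y$ given $X=x$ is
\[
\frac12U_0+\Bigl\{\frac{\varrho_-}{2\bar\varrho}+s_\zeta(x)\Bigr\}U_+
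+\Bigl\{\frac{\varrho_+}{2\bar\varrho}-s_\zeta(x)\Bigr\}U_- .
\]
For $|t|\le2$, direct integration gives
$\mR_x'(t)=\bar\varrho\{t/(2|I|)-s_\zeta(x)\}$. The target is therefore
$f_\zeta=2|I|s_\zeta$. For small $c_2$, it lies in $\mathcal H^\beta([0,1]^d,B)$ and
is bounded by $1/2$, and the three mixture weights are bounded away from zero.
The conditional density is at most one, so $\mR_x'$ is $1$-Lipschitz for both
losses. By convexity, the growth condition holds for $c_0\le\bar\varrho/(4|I|)$.
Thus $P_\zeta\in\mP$ for all large $M$.

Given an estimator $\hat f$, project $[\hat f]_{1/2}$ in $L^2$ on the span of the
functions $f_\zeta$. Truncate its coefficients to $[-1,1]$ to obtain $\hat\zeta$.
Since $|[\hat f]_{1/2}-f_\zeta|\le\min(1,|\hat f-f_\zeta|)$, orthogonality gives
$\mE(\hat f)\gtrsim h^{2\beta+d}\sum_j(\hat\zeta_j-\zeta_j)^2$.

Let $\zeta$ be uniform on $[-1,1]^J$, and put $m_j(\zeta)=\bE_\zeta\hat\zeta_j$.
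Integration by parts gives $2\bE(\zeta_jm_j)=\bE\{(1-\zeta_j^2)\partial_jm_j\}$, the
identity behind fingerprinting and score attacks \citep{dwork2015,cai2023}.
Hence
\begin{equation}\label{eq:finger}
\sup_\mP\bE\,\mE(\hat f)\ge c\,h^{2\beta}
\Bigl(\frac13-\sup_\zeta\frac1J\sum_j|\partial_jm_j(\zeta)|\Bigr).
\end{equation}
Put $H_{ij}(z)=\bE_\zeta(\hat\zeta_j\mid Z_i=z)$. Differentiating the product
measure gives
\begin{equation}\label{eq:deriv}
\partial_jm_j=c_2h^\beta\sum_{i=1}^n\iint\psi_j(x)
\{H_{ij}(x,y)-H_{ij}(x+he_1,y)\}\,dx\,(U_+-U_-)(dy).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
The Fisher information of one record about $\zeta_j$ is $\lesssim h^{2\beta+d}$, so
$|\partial_jm_j|\lesssim(nh^{2\beta+d})^{1/2}$. Taking $h=cn^{-1/(2\beta+d)}$ in
\eqref{eq:finger} gives the lower bound $n^{-2\beta/(2\beta+d)}$ for every
estimator, private or not. This also supplies the first term in
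Theorems~\ref{thm:deep} and~\ref{thm:shallow}.

For a $\mu$-GDP estimator, the output laws on adjacent data sets are within $\mu$
in total variation. Then \eqref{eq:deriv} gives
$|\partial_jm_j|\lesssim n\mu h^{\beta+d}$, and we take
$h=c(n\mu)^{-1/(\beta+d)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rough}]
Let $\|g\|\ge\|g'\|$, $t=\max(\tau,\|g\|)$ and $t'=\max(\tau,\|g'\|)$. Then
\[
\frac{\|\clip_\tau(g)-\clip_\tau(g')\|}\tau\le\frac{\|g-g'\|}t+\frac{t-t'}t
\le\frac{2\|g-g'\|}{\|g\|}.
\]
Suppose that $|y|\ge M$ and $\|f_w\|_\infty\le M-1$. The derivative of the loss is
then the same nonzero constant at $(x,y)$ and at $(x',y)$. Hence, for all $w$ and
all $|y|\ge M$,
\[
\|\bar g(w,(x,y))-\bar g(w,(x',y))\|^2
\le4\tau^2\bigl[\Delta_w(x,x')+1\{\|f_w\|_\infty>M-1\}\bigr].
\]
Choose $M$ so that $\bP(\|f_{w_k}\|_\infty>M-1)\le\omega$ for all $k$ and all data
sets. Apply Lemma~\ref{lem:tv} to record $i$ with $z_0=Z_i$, and average over a
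sample from $P_\zeta$. By Jensen's inequality,
\[
|H_{ij}(x,y)-H_{ij}(x+he_1,y)|\lesssim
\Bigl(\sum_kq^2\mu_k^2\bigl\{\bE_\zeta\Delta_{w_k}(x,x+he_1)+\omega\bigr\}\Bigr)^{1/2}.
\]
The right side does not depend on $j$, and the $\psi_j$ have disjoint supports in
$Q_h$. So \eqref{eq:deriv} and Jensen's inequality give
$\sum_j|\partial_jm_j|\lesssim n\mu h^\beta\sqrt\omega$. Since $J\asymp h^{-d}$, the
claim follows from \eqref{eq:finger} when $c_1$ is small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}

Fix a data set, and let $\mathsf Q_k$ be the law of $w_k$. Let $\mathsf P_k$ be its
law when the drift is removed from \eqref{eq:sgld}. This is a centered isotropic
Gaussian. As in \citet{mou2018} and \citet{ge2026}, data processing and the chain
rule give
\[
\KL(\mathsf Q_k\|\mathsf P_k)\le\frac\gamma4\sum_l\eta_l\,\bE\|g_l\|^2
\le\frac{n^2\mu^2}8,
\]
where the last step is \eqref{eq:budget}.

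By homogeneity, $\Delta_w$ does not depend on $\alpha$ and is unchanged when $w$ is
multiplied by a positive number. Fix $x\in Q_h$ and put $x'=x+he_1$. Apply
Lemma~\ref{lem:arora} to the three pairs formed from $\tilde x$ and $\tilde x'$,
with $\epsilon=1/\{2(d+1)n\}$ and $\delta=e^{-n^3}/3$. This is allowed when $C_2$ is
large. By \eqref{eq:holder} and $\Theta(\tilde x,\tilde x)\ge1/(d+1)$, the set
$\mathcal A=\{w:\Delta_w(x,x')>C(Lh+1/n)\}$ satisfies
$\mathsf P_k(\mathcal A)\le e^{-n^3}$. Data processing applied to the indicator of
$\mathcal A$ gives
\[
\mathsf Q_k(\mathcal A)\le
\frac{\KL(\mathsf Q_k\|\mathsf P_k)+\log2}{\log\{1/\mathsf P_k(\mathcal A)\}}\le\frac1n .
\]
Since $\Delta_w\le4$, we conclude that $\bE\,\Omega_h(w_k)\lesssim Lh+1/n$.

The drift is bounded, so $\|w_k\|$ and $\|f_{w_k}\|_\infty$ are bounded in
probability uniformly over data sets. Let
$h_0=(n\mu\sqrt L)^{-1/(\beta+d+1/2)}$, which lies in $[1/n,1]$. For small $c$,
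Proposition~\ref{prop:rough} applies with $h=ch_0$ and $\omega=CLh_0$. It gives the
second term of $\fr_L$. \qed

\subsection{Proof of Theorem~\ref{thm:shallow}}

We show that every $w$ satisfies
\begin{equation}\label{eq:onelayer}
\Omega_h(w)\lesssim h\log(e+\|w\|).
\end{equation}
Fix $x_2,\dots,x_d$, and regard all quantities as functions of $t=x_1$. Put
$\bar x=(x,1)$ and
\begin{align*}
G(t)&=\bigl(1,\ (\sigma(\ip{u_j}{\bar x}))_j,\ (a_j1\{\ip{u_j}{\bar x}>0\}\bar x)_j\bigr),\\
V(t)&=\bigl(1,\ (\sigma(\ip{u_j}{\bar x}))_j,\ (|a_j|1\{\ip{u_j}{\bar x}>0\})_j\bigr).
\end{align*}
Then $\nabla_wf_w(x)=\alpha G(t)$. Since $1\le\|\bar x\|\le\sqrt{d+1}$, we have
$\|G\|\ge\|V\|$ and
\[
\|G(t+h)-G(t)\|\le\sqrt{d+1}\,\|V(t+h)-V(t)\|+h\|V(t)\| .
\]
Every coordinate of $V$ is nonnegative and monotone in $t$. Divide the coordinates
other than the first into a nondecreasing group and a nonincreasing group. Let
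$N_+(t)$ and $N_-(t)$ be one plus the sum of squares within each group. These two
functions are monotone, and $1\le N_\pm\le\|V\|^2\le1+C\|w\|^2$.

For $s,s'\ge0$ we have $(s-s')^2\le|s^2-s'^2|$. All increments within a group have
the same sign, so
\[
\|V(t+h)-V(t)\|^2\le\sum_\pm|N_\pm(t+h)-N_\pm(t)| .
\]
Using $|s-s'|/\max(s,s')\le|\log s-\log s'|$ for $s,s'>0$, we obtain
\[
\Delta_w(x,x+he_1)\le2h^2+2(d+1)\sum_\pm|\log N_\pm(t+h)-\log N_\pm(t)| .
\]
By monotonicity, the integral of each summand over $t\in[0,1-h]$ telescopes and is
at most $h\log(1+C\|w\|^2)$. This proves \eqref{eq:onelayer}.

Thus $\bE\,\Omega_h(w_k)\le C\Lambda h$. By Markov's inequality, the hypothesis on
$\log(e+\|w_k\|)$ also makes $\|f_{w_k}\|_\infty$ bounded in probability uniformly
over data sets. Apply Proposition~\ref{prop:rough} with $\omega=C\Lambda h$ and
$h=c(n\mu\sqrt\Lambda)^{-1/(\beta+d+1/2)}$. \qed

\end{document}
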